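# Life-Long Matrix Completion under Malicious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In life-long matrix completion, the columns of an $m\times n$ matrix of rank $r$ arrive one at a time, and each must be completed from a few entries before the next is shown. Balcan and Zhang treated bounded noise and random outlier columns separately, allowed fewer outliers than samples per column, and left malicious noise open. We give a polynomial-time algorithm that tolerates $s$ *arbitrary* columns together with noise of *unknown* size $\epsilon$ on all other columns. For a $\mu_0$-incoherent column space and a target precision $\epsilon_0$, it completes every non-outlier to error $O(\sqrt r\,(\epsilon+\epsilon_0))$ from

$$O\big(\mu_0rn\log(n/\delta)+mr(s+1)\log(2/\epsilon_0)\big)$$

entries, with probability $1-\delta$. For $\epsilon_0=\epsilon\le c/m$ and $\delta=1/n$, this count is optimal among all online algorithms with adaptive entry queries. We also determine the sample complexity of exact recovery. It is $\Theta(\mu_0rn\log(r/\delta)+mr(s+1))$ for malicious outliers and $\Theta(\mu_0rn\log(r/\delta)+m(r+s))$ for random ones, each capped at $mn$. If some columns may be skipped, the sample complexity becomes independent of $s$.

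## 1 Introduction

A life-long learner solves a stream of related tasks and uses the early ones to make the later ones cheap. Balcan and Zhang [BZ16] formulated matrix completion in this way, building on the adaptive sampling scheme of Krishnamurthy and Singh [KS14]. The learner keeps a dictionary of fully measured columns. It tries to explain each new column from a small random sample, and measures the whole column when this fails.

Such a learner is easy to attack. In a recommendation system, the ratings of one planted item may enter the dictionary and then distort the predictions for every later item. If the planted column differs from a genuine one in only a few entries, random sampling is unlikely to reveal the damage.

The existing guarantees do not cover this situation. Theorem 1 of [BZ16] needs every column to be nearly clean. Their Theorem 5 allows $s$ outliers, but these must be random, all other columns must be exact, and the number $d$ of samples per column must satisfy $s\le d-r-1$. Their paper closes by asking for an extension to malicious noise.

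**Our Contributions:** We answer this question and determine the price of an outlier.

- One algorithm handles bounded noise and $s$ malicious columns together (Theorem 1). Its sample size per column depends on neither $s$ nor the noise level. Its error is $O(\sqrt r\,\epsilon)$, where [BZ16] state $O(\frac md\sqrt{r\epsilon})$ without outliers.
- For exact recovery we remove the restriction $s\le d-r-1$. It suffices to measure $r(s+1)+s$ full columns against malicious outliers (Theorem 6) and $2(r+s)$ against random ones (Theorem 8).
- We prove matching lower bounds against arbitrary adaptive entry queries (Theorem 9). Up to constants, a malicious outlier costs $r$ full columns and a random outlier costs one.
- We extend the method to learners that may skip columns (Corollary 12) and to mixtures of subspaces (Theorem 13).

## 2 Preliminaries

**Notations:** We write $M_{:t}$ for column $t$ of $M$, and $x_\Omega$ for the restriction of a vector $x$ to the rows $\Omega$. For a subspace $V$, the orthogonal projection onto $V$ is $P_V$, and $V_\Omega=\{v_\Omega:v\in V\}$. The standard basis vectors are $\mathbf e_i$. Unmarked vector norms and distances are Euclidean.

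### 2.1 Problem Setup

The observed matrix is $M=L+E\in\mathbb R^{m\times n}$. The columns of $L$ have norm at most $1$ and lie in a subspace $U$ of dimension at most $r\le\min\{m,n\}$. The algorithm must output an estimate $\widehat M_{:t}$ of $L_{:t}$ before column $t+1$ arrives.

**Noise Models:** Under *$(\epsilon,s)$-noise*, $\|E_{:t}\|\le\epsilon$ holds for all but at most $s$ columns. The exceptions are the *outliers* and are arbitrary. The other columns are the *inliers*. The adversary fixes $U$ in advance, but may choose each column after seeing everything the algorithm did on earlier ones.

Under *sparse random noise*, the inliers are exact, and they and the outlier positions are fixed in advance. The at most $s$ outliers are independent and non-degenerate, meaning that each falls in any fixed proper subspace of $\mathbb R^m$ with probability $0$.

**Incoherence:** We assume, for some $\mu_0\ge1$, that

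$$\|P_U\mathbf e_i\|^2\le\nu:=\mu_0r/m\qquad\text{for all }i\in[m].\tag{1}$$

In particular $|u_i|\le\sqrt\nu\,\|u\|$ for $u\in U$. Nothing is assumed about the row space.

**Sampling Model:** Our algorithms use the two operations of [BZ16]: sample uniformly random entries of the current column, or measure it in full. We write $K$ for the number of fully measured columns. The algorithms know $r$, $\mu_0$ and, for malicious noise, the bound $s$. They do not know $\epsilon$.

## 3 Main Results

### 3.1 Bounded Deterministic Noise with Malicious Columns

We keep $s+1$ disjoint dictionaries, so at least one contains no outlier. We do not know which one, and so we accept a completion only if it is close to what every dictionary can represent. This check needs no samples, because the dictionaries are stored in full.

Each dictionary estimates its own noise level. Fix a precision $\epsilon_0\in(0,1]$. For a finite set $D\subset\mathbb R^m$, let $\lambda(D)$ be the least $\lambda\ge\epsilon_0$ for which some symmetric matrix $X$ satisfies

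$$0\preceq X\preceq I,\quad \operatorname{tr}X\le r,\quad X_{ii}\le\nu\ \ (i\in[m]),\quad y^T(I-X)y\le\lambda^2\ \ (y\in D).\tag{2}$$

Fix an optimal $X$, and let $V(D)$ be the span of its eigenvectors with eigenvalue at least $1/2$. Put

$$\rho(D)=10\sqrt r\,\lambda(D),\qquad \mathcal H(D)=\Big\{\sum_{y\in D}a_yy:\ \|a\|_1\le4\sqrt r\Big\}.$$

We say that $D$ *covers* $x$ if $\operatorname{dist}(x,\mathcal H(D))\le4\lambda(D)$. Finally, let $\psi_\kappa$ be the Huber loss [Hub64], which equals $z^2/2$ for $|z|\le2\kappa$ and $2\kappa|z|-2\kappa^2$ otherwise.

> **Algorithm 1: Life-Long Matrix Completion under $(\epsilon,s)$-Noise**
>
> **Initialize:** empty dictionaries $D_0,\dots,D_s$.
>
> **For** each arriving column $x=M_{:t}$:
>
> 1. Take a dictionary $D$ with the smallest $\lambda(D)$. Set $V=V(D)$, $\rho=\rho(D)$ and $\kappa=24\rho\sqrt\nu$.
> 2. Draw independent samples $\Omega,\Omega'$ of $d$ rows each, uniformly with replacement.
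> 3. Let $v$ minimize $\sum_{i\in\Omega}\psi_\kappa(x_i-v_i)$ over $V$. Set $T=\frac md\sum_{i\in\Omega'}\min\{(x_i-v_i)^2,\kappa^2\}$.
> 4. (a) If $T\le110\rho^2$ and $\operatorname{dist}(v,\mathcal H(D_j))\le8\rho(D_j)$ for all $j$, output $v$.
> 5. (b) Otherwise measure $x$ in full and output it. If $\|x\|\le2$ and some dictionary does not cover $x$, add $x$ to one such dictionary.

Apart from an eigendecomposition, every step is a convex program of polynomial size. We analyze exact solutions of these programs.

Two features of (2) matter. Its diagonal constraint keeps $V$ incoherent whatever the adversary inserts, so uniform sampling continues to work. Its free parameter $\lambda$ makes a poisoned dictionary coarser, which prevents the dictionary from growing large.

#### 3.1.1 Recovery Guarantee

**Theorem 1 (Robust Recovery under Malicious Noise).** *Let the input have $(\epsilon,s)$-noise with $\epsilon\le1$, and let $d\ge1200\mu_0r\ln(5rn/\delta)$. With probability at least $1-\delta$, Algorithm 1 measures*

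$$K\le20r(s+1)\ln(2/\epsilon_0)+s$$

*columns in full, and for every $t$,*

$$\|\widehat M_{:t}-L_{:t}\|\le270\sqrt r\,\max\{\epsilon,\epsilon_0\}+5\|E_{:t}\|.$$

*The total number of samples is at most $2dn+mK$.*

*Proof of Theorem 1.* We begin with the properties of $V(D)$.

**Lemma 2.** *For any $D$, the subspace $V=V(D)$ satisfies $\dim V\le2r$ and $\|P_V\mathbf e_i\|^2\le2\nu$ for all $i$. Every $y\in D$ is within $\sqrt2\lambda(D)$ of $V$. Every vector covered by $D$ is within $\rho(D)$ of $V$.*

*Proof.* By construction $P_V\preceq2X$ and $I-P_V\preceq2(I-X)$. Together with (2), this gives the first three claims. A covered vector is then within $4\lambda(D)+4\sqrt r\cdot\sqrt2\lambda(D)\le\rho(D)$ of $V$. ∎

Next we bound the size of a dictionary. The bound uses no low-rank assumption, so it also applies to poisoned dictionaries.

**Lemma 3.** *Let $y_1,\dots,y_k$ have norm at most $2$. Suppose that $D^j=\{y_1,\dots,y_j\}$ does not cover $y_{j+1}$ for any $0\le j<k$. Then $k\le20r\ln(2/\epsilon_0)$.*

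*Proof.* For $w\in\mathbb R^k_{\ge0}$ and $\theta>0$, let $S_w=\sum_iw_iy_iy_i^T$ and

$$F(w,\theta)=\ln\det(I+\theta^{-2}S_w)-\|w\|_1+10r\ln\theta,\qquad \phi(w,\theta)=\operatorname{tr}\big[S_w(S_w+\theta^2I)^{-1}\big].$$

Then $\partial F/\partial\ln\theta=10r-2\phi$. The matrix inside the trace is dominated by both $I$ and $\theta^{-2}S_w$. Splitting the trace over a subspace $Z$ and its orthogonal complement therefore gives

$$\phi(w,\theta)\le\dim Z+\theta^{-2}\sum_iw_i\operatorname{dist}(y_i,Z)^2.\tag{3}$$

Let $\theta_j=2\lambda(D^j)$. This sequence is nondecreasing and starts at $2\epsilon_0$. It is at most $4$, since $X=0$ and $\lambda=2$ satisfy (2). Let $\Phi_j$ be the maximum of $F(w,\theta_j)$ over $w$ supported on $[j]$. The maximum is attained because $F\to-\infty$ as $\|w\|_1\to\infty$.

Fix $j$ and a maximizer $w$. The derivative of $\gamma\mapsto F(\gamma w,\theta_j)$ vanishes at $\gamma=1$, so $\|w\|_1=\phi(w,\theta_j)$. By Lemma 2 and (3) with $Z=V(D^j)$, this is at most $2r+\|w\|_1/2$. Hence $\|w\|_1\le4r$.

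Suppose $j<k$. Put $y=y_{j+1}$, $\xi=(S_w+\theta_j^2I)^{-1}y$ and $g=\langle y,\xi\rangle$. Then

$$y=\theta_j^2\xi+\sum_iw_i\langle y_i,\xi\rangle y_i,\qquad g=\theta_j^2\|\xi\|^2+\sum_iw_i\langle y_i,\xi\rangle^2.$$

If $g\le4$, then $\|\theta_j^2\xi\|\le2\theta_j=4\lambda(D^j)$, and Cauchy–Schwarz gives $\sum_iw_i|\langle y_i,\xi\rangle|\le\sqrt{4r\cdot4}$. So $D^j$ would cover $y$. Therefore $g>4$. For $w'=w+\frac34\mathbf e_{j+1}$, the matrix determinant lemma yields

$$F(w',\theta_j)=\Phi_j+\ln(1+\tfrac34g)-\tfrac34>\Phi_j+\tfrac12.$$

Now apply (3) with $Z=V(D^j)+\operatorname{span}(y)$. For all $\theta\ge\theta_j$ it gives $\phi(w',\theta)\le2r+1+\|w\|_1/2\le5r$. Thus $F(w',\cdot)$ is nondecreasing on $[\theta_j,\infty)$, and

$$\Phi_{j+1}\ge F(w',\theta_{j+1})>\Phi_j+\tfrac12.$$

For $j=k$, inequality (3) shows in the same way that $F(w,\cdot)$ is nondecreasing on $[\theta_k,\infty)$. Since $\ln\det(I+S_w/16)\le\operatorname{tr}S_w/16\le\|w\|_1$, we get $\Phi_k\le F(w,4)\le10r\ln4$. As $\Phi_0=10r\ln(2\epsilon_0)$, the lemma follows. ∎

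We now analyze one round, conditioning on the past and on $x$. Put $\beta=\ln(5rn/\delta)$. For a fixed vector $z$, let $\mathcal N(z)=\sum_{i=1}^m\min\{z_i^2,\kappa^2\}$. Let $\widehat{\mathcal N}(z)$ be $m/d$ times the corresponding sum over $d$ independent uniform rows. Each rescaled term is at most $m\kappa^2/d$, and $\beta m\kappa^2/d\le\rho^2/2$ by the choice of $d$. By Lemma 14, each of the inequalities

$$\tfrac12\mathcal N(z)-\tfrac12\rho^2\ \le\ \widehat{\mathcal N}(z)\ \le\ 2\|z\|^2+\tfrac12\rho^2\tag{4}$$

fails with probability at most $e^{-\beta}$. The truncation at $\kappa$ makes this valid even when $z$ is concentrated on a few rows.

**Lemma 4.** *If $\operatorname{dist}(x,V)\le\rho$, then $\|x-v\|^2\le50\rho^2$ with probability at least $1-(2r+1)e^{-\beta}$.*

*Proof.* Let $f=x-P_Vx$. Apply Lemma 15 to the sampled rows of an orthonormal basis of $V$, with $\mu=d/m$ and $B=2\nu$. Apply the upper bound in (4) to $f$. With the stated probability,

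$$\frac md\sum_{i\in\Omega}b_i^2\ge\frac12\|b\|^2\ \text{ for all }b\in V,\qquad \widehat{\mathcal N}(f)\le\frac52\rho^2.$$

Take $b\in V$ with $\|b\|=7\rho$, so that $|b_i|\le7\rho\sqrt{2\nu}\le\kappa$. We claim that

$$\psi_\kappa(f_i-b_i)-\psi_\kappa(f_i)\ge\tfrac14b_i^2-\tfrac94\min\{f_i^2,\kappa^2\}.$$

If $|f_i|\le\kappa$, the left side is $b_i^2/2-f_ib_i\ge b_i^2/4-f_i^2$. Otherwise, since $\psi_\kappa$ is $2\kappa$-Lipschitz, it is at least $-2\kappa^2\ge b_i^2/4-9\kappa^2/4$.

Summing over $\Omega$ and multiplying by $m/d$ gives at least $(\frac{49}8-\frac{45}8)\rho^2>0$. So the loss at $P_Vx+b$ exceeds the loss at $P_Vx$ for every such $b$. By convexity $\|v-P_Vx\|\le7\rho$, and hence $\|x-v\|^2\le\rho^2+49\rho^2$. ∎

**Lemma 5.** *Let $z=x-v$. With probability at least $1-2e^{-\beta}$, both of the following hold.*

- *If $\|z\|^2\le50\rho^2$, then $T\le110\rho^2$.*
- *If $T\le110\rho^2$, then $\|z\|\le\sqrt{10}\max\{8\rho,\operatorname{dist}(z,U)\}$.*

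*Proof.* The sample $\Omega'$ is independent of $z$, so (4) applies to $T=\widehat{\mathcal N}(z)$. This gives the first claim.

For the second, write $z=u+f$ with $u=P_Uz$. It suffices to rule out $\|u\|\ge3\max\{8\rho,\|f\|\}$. In that case let $\gamma=24\rho/\|u\|\le1$. By (1), $|\gamma u_i|\le\kappa$, and therefore

$$|\gamma u_i|\le\min\{|z_i|,\kappa\}+\gamma|f_i|.$$

Taking norms gives $24\rho\le\sqrt{\mathcal N(z)}+8\rho$. Then (4) gives $T\ge127\rho^2$, a contradiction. ∎

By a union bound, the conclusions of Lemmas 4 and 5 hold in all rounds with probability at least $1-5rne^{-\beta}=1-\delta$. Assume that they do.

To bound $K$, suppose that every dictionary covers $x$. Lemmas 2, 4 and 5 give $\|x-v\|\le\sqrt{50}\rho$ and $T\le110\rho^2$. Since $\rho\le\rho(D_j)$ for every $j$,

$$\operatorname{dist}(v,\mathcal H(D_j))\le\sqrt{50}\rho+4\lambda(D_j)\le8\rho(D_j).$$

So Case (a) applies. Consequently every fully measured column either joins a dictionary or has norm greater than $2$. Columns of the second kind are outliers. Lemma 3, applied to each dictionary, now gives the bound on $K$.

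It remains to bound the error. In Case (b) it equals $\|E_{:t}\|$. For Case (a), let $\bar\epsilon=\max\{\epsilon,\epsilon_0\}$ and let $D_*$ be a dictionary with no outlier. The pair $X=P_U$, $\lambda=\bar\epsilon$ satisfies (2) for $D_*$, so $\rho\le\rho(D_*)\le10\sqrt r\,\bar\epsilon$. Every point of $\mathcal H(D_*)$ is within $4\sqrt r\,\epsilon$ of $U$. The test in Case (a) thus gives $\operatorname{dist}(v,U)\le84\sqrt r\,\bar\epsilon$. By Lemma 5,

$$\|v-L_{:t}\|\le\|x-v\|+\|E_{:t}\|\le\sqrt{10}\big(84\sqrt r\,\bar\epsilon+\|E_{:t}\|\big)+\|E_{:t}\|.$$

This proves Theorem 1. ∎

Since the algorithm does not use $\epsilon$, one may take $\epsilon$ to be the $(s+1)$-st largest column norm of $E$, provided it is at most $1$. The outliers affect only the term $mK$, which does not grow with $n$.

The closest prior result is Theorem 1 of [BZ16]. For $s=0$ and known $\epsilon$, it states error $O(\frac md\sqrt{r\epsilon})$ with $d$ of order $(\mu_0r+mr\epsilon)\log^2(n/\delta)$. Ramazanli [Ram22a] states the same error with a smaller, adaptively chosen $d$. Both state $K\le r$. Theorem 9 shows that our additional logarithm in $K$ is unavoidable at our accuracy.

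We do not rely on the angle bound in Lemma 2 of [BZ16], which fails for three vectors. To see this, take $\mathbf e_1$, $\mathbf e_1+\gamma\mathbf e_2$ and $\mathbf e_2+\gamma\mathbf e_3$ with $\gamma=10\sqrt\epsilon$. Adding $\epsilon\mathbf e_4$ to the first vector puts $\mathbf e_3+\mathbf e_4/100$ in their span, however small $\epsilon$ is.

Several of our tools come from other settings. Cao, Liu and Vempala [CLV22] use program (2), without the diagonal constraint, and round it to about $2r$ dimensions in life-long learning of classifiers. They also bound the number of learned features by volume growth. The determinant step in Lemma 3 follows Khachiyan's ellipsoidal rounding [Kha96], which we extend to a changing scale. Splitting data into disjoint parts is a known defense against poisoning [LF21].

Malicious columns have also been studied offline. Chen et al. [CXCS16] tolerate a fraction of order $p/((\mu_0r)^{3/2}\log^3(m+n))$ of them at sampling rate $p$. They need all columns at once, exact inliers and an incoherent row space.

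### 3.2 Sparse Noise

When the inliers are exact, we can recover them exactly using linear algebra alone. Throughout this section, $\Omega$ is a single set of $d\le m$ rows, drawn at the start uniformly without replacement. If a theorem asks for $d>m$, one simply measures everything.

#### 3.2.1 Upper Bound for Malicious Outliers

> **Algorithm 2: Exact Completion under $(0,s)$-Noise**
>
> **Initialize:** empty dictionaries $D_0,\dots,D_s$.
>
> **For** each arriving column $x$, let $W=\bigcap_j\operatorname{span}(D_j)$.
>
> 1. (a) If some $y\in W$ has $y_\Omega=x_\Omega$, output $y$.
> 2. (b) Otherwise measure $x$ in full, output it, and add it to one dictionary whose span does not contain it.

**Theorem 6 (Exact Recovery under Malicious Noise).** *Under $(0,s)$-noise, Algorithm 2 has $K\le r(s+1)+s$. If $d\ge\mu_0r\ln(r/\delta)$, it outputs every inlier exactly with probability at least $1-\delta$.*

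*Proof of Theorem 6.* Only one random event is needed, and it does not involve the outliers.

**Lemma 7.** *Let $Z$ be a subspace with $\|P_Z\mathbf e_i\|^2\le q/m$ for all $i$. The map $z\mapsto z_\Omega$ is injective on $Z$ except with probability at most $e^{-d/q}\dim Z$.*

*Proof.* Let $Z_j$ consist of the vectors of $Z$ that vanish on the first $j$ sampled rows, and let $k_j=\dim Z_j$. We have $k_j=\sum_i\|P_{Z_j}\mathbf e_i\|^2$, and each term is at most $q/m$. So $Z_j$ is not identically zero on at least $k_jm/q$ rows, none of which has been sampled. Sampling one of them lowers the dimension by one. Hence $\mathbb Ek_{j+1}\le(1-1/q)\mathbb Ek_j$, and $\Pr[k_d\ge1]\le e^{-d/q}\dim Z$. ∎

Apply the lemma to $U$ with $q=\mu_0r$. Some dictionary has no outlier, so $W\subseteq U$. If an inlier $x$ falls in Case (a), then $x-y\in U$ vanishes on $\Omega$, and so $y=x$.

In Case (b) we have $x\notin W$, so a suitable dictionary exists. Each dictionary is linearly independent and therefore holds at most $r$ inliers. This gives $K\le r(s+1)+s$. ∎

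The count resembles the mistake bound of Auer and Cesa-Bianchi [AC98] for the closure algorithm under malicious label noise. Their learner sees a label in every round and may err. Ours pays for feedback and must be correct on every inlier.

#### 3.2.2 Upper Bound for Random Outliers

A random outlier almost surely avoids any proper subspace determined by the past. A linear dependence therefore certifies an inlier, as in the subspace recovery algorithm of Hardt and Moitra [HM13]. We keep uncertified columns in a separate pool, where they do not use up the $d$ sampled coordinates. The parameter $\Gamma$ below is either $[m]$ or $\Omega$.

> **Algorithm 3: Exact Completion under Sparse Random Noise**
>
> **Initialize:** subspaces $W=\{0\}\subseteq\mathbb R^m$ and $R=\{0\}\subseteq\mathbb R^\Gamma$.
>
> **For** each arriving column $x$:
>
> 1. (a) If some $y\in W$ has $y_\Omega=x_\Omega$, output $y$.
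> 2. (b) Otherwise measure $x_\Gamma$. If $x_\Gamma\in R$, measure $x$ in full, output it, and set $W:=W+\operatorname{span}(x)$.
> 3. (c) If neither case applies, set $R:=R+\operatorname{span}(x_\Gamma)$, and reset $R$ to $\{0\}$ if it now equals $\mathbb R^\Gamma$. Output $x$ if $\Gamma=[m]$, and skip the column otherwise.

**Theorem 8 (Exact Recovery under Random Noise).** *Let $d\ge\max\{2r,\mu_0r\ln(r/\delta)\}$. Under sparse random noise with any $s$, the following hold with probability at least $1-\delta$.*

1. *With $\Gamma=[m]$, every column of $M$ is output exactly, and $K\le2(r+s)$.*
2. *With $\Gamma=\Omega\ne[m]$, we have $K\le r$. At most $r+rs/(d-r)$ inliers are skipped, and all other inliers are output exactly.*

*Proof.* Assume that restriction to $\Omega$ is injective on $U$ (Lemma 7). While $W\subseteq U$, the conditions $x_\Omega\in W_\Omega$ and $x_\Gamma\in R$ define proper subspaces of $\mathbb R^m$ that depend only on the past. By induction, almost surely every outlier falls in Case (c), and $W\subseteq U$ throughout. Thus Case (a) is exact. Case (b) increases $\dim W$, so it occurs at most $r$ times.

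The vectors added to $R$ between two resets are linearly independent, so at most $r$ of them come from inliers. Each reset therefore uses at least $|\Gamma|-r$ outliers. It follows that at most $r+rs/(|\Gamma|-r)$ inliers fall in Case (c). This proves Part 2. For Part 1, $K\le s+2r+rs/(m-r)\le2(r+s)$ since $m\ge2r$. ∎

Part 1 also yields the other conclusions of Theorem 5 of [BZ16]. Assume, as they do, that $U$ is identifiable, so that each inlier is in the span of the other inliers. Then almost surely a column is an inlier if and only if it is in the span of at most $r$ other columns. For $s\le m-r$, which includes their range, it suffices to test the span of all other columns, and this takes polynomial time.

Part 2 tolerates a constant fraction of outliers with only $dn+mr$ samples. Suppose that every $r$ inliers are linearly independent and that

$$s\le(1-r/d)(n-2r).$$

Then at least $r$ inliers are not skipped, so $W=U$ at the end. The stored entries $x_\Omega$ now identify the outliers, through the test $x_\Omega\notin U_\Omega$, and complete all skipped inliers. The inlier fraction $r/d$ is the threshold of [HM13] in dimension $d$.

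**Table 1.** Total sample complexity when every inlier is completed on arrival. Here $Q_0=\mu_0rn\log(r/\delta)$, all bounds are capped at $mn$, and the lower bounds hold under the conditions of Theorem 9.

| Noise | [BZ16] | This paper |
|---|---|---|
| $s$ random outliers | $O(Q_0+ns+m(r+s))$ | $\Theta(Q_0+m(r+s))$ |
| $s$ malicious outliers | not covered | $\Theta(Q_0+mr(s+1))$ |
| $(\epsilon,s)$-noise, $\delta=1/n$ | $s=0$ only | $\Theta(Q_0+mr(s+1)\log(1/\epsilon))$ |

For noiseless inputs, Ramazanli [Ram22b] refines the term $Q_0$ using the sparsest vectors of the row and column spaces. That result does not allow outliers.

### 3.3 Lower Bound

We now let the algorithm query any entries of the current column, adaptively and with knowledge of all parameters. Call it *$\alpha$-accurate* for a noise model if, on every input of that model, it outputs all inliers with error at most $\alpha$ with probability at least $1-\delta$. Let $Q$ be its worst-case expected number of queries.

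**Theorem 9 (Lower Bound on Sample Complexity).** *Let $8\le\mu_0\le m/r$, $n\ge2r$ and $\delta\le2^{-10}$. Put $Q_0=\mu_0rn\log(r/\delta)$.*

1. *A $0$-accurate algorithm for $(0,s)$-noise has $Q=\Omega(\min\{mn,\ Q_0+mr(s+1)\})$.*
2. *A $0$-accurate algorithm for sparse random noise has $Q=\Omega(\min\{mn,\ Q_0+m(r+s)\})$.*
3. *Let $C\ge1$ be a constant and $0<\epsilon\le(24C)^{-4}/m$. A $C\sqrt r\,\epsilon$-accurate algorithm for $(\epsilon,s)$-noise has $Q=\Omega(\min\{mn,\ Q_0+mr(s+1)\log(1/\epsilon)\})$.*
4. *Let $0<\epsilon\le\frac14\sqrt{(\ln n)/m}$ and $\alpha<\frac\epsilon4\sqrt{r/\ln n}$. An $\alpha$-accurate algorithm for $(\epsilon,0)$-noise has $Q\ge(1-2\delta)mn$.*

*Proof of Theorem 9.* We first show that the term $Q_0$ is needed even without noise.

**Lemma 10.** *Let $\alpha<1$ and $q=\min\{\frac m4,\frac{\mu_0r}{16}\ln\frac r\delta\}$. An $\alpha$-accurate algorithm for noiseless inputs has $Q\ge nq/32$.*

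*Proof.* Let $\ell=\lceil m/(\mu_0r)\rceil\le2m/(\mu_0r)$. Divide the stream into $r$ phases of $N=\lfloor n/r\rfloor\ge2$ columns, followed by zero columns. In each phase all columns are zero except one, at a uniformly random position. That column is a random sign times the normalized indicator of a uniformly random set of $\ell$ previously unused rows. The input satisfies (1), and at least $3m/4$ rows are always unused.

Condition on the algorithm's coins and on the phases before phase $k$. Let $q_j$ be the number of queries it would make to column $j$ of the phase if the whole phase were zero. Call the phase *cheap* if $q_j\le q$ for at least $N/4$ positions $j$.

A set of at most $q$ rows misses the random support with probability at least

$$(1-2\ell/m)^q\ge e^{-8q/(\mu_0r)}\ge\sqrt{\delta/r}.$$

After a miss, the output is wrong for at least one of the two signs. So a cheap phase produces an error with conditional probability at least $\frac18\sqrt{\delta/r}$.

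Let $a_k$ be the probability that phase $k$ is cheap and no error precedes it. Summing over the phase of the first error gives $\sum_ka_k\le8\sqrt{\delta r}\le r/4$. The expected number of phases that are not cheap is thus at least $r(1-\delta)-r/4\ge r/2$.

Such a phase has $h>3N/4$ positions with $q_j>q$. Position $j$ precedes the nonzero column with probability $(N-j)/N$. The expected cost of the phase is therefore at least $qh(h-1)/(2N)\ge qN/8$. In total $Q\ge rNq/16\ge nq/32$. ∎

The next lemma forces full measurements by hiding a change in a single entry.

**Lemma 11.** *Suppose that $z_k,w_k\in\mathbb R^r$, for $k\in[N]$, satisfy*

$$\|z_k\|\le\tfrac12,\qquad\|w_k\|\le\tfrac14\sqrt{r/m},\qquad\langle w_k,z_k\rangle>2\alpha,\qquad|\langle w_k,z_j\rangle|\le\epsilon\ \ (j<k).$$

*Then an $\alpha$-accurate algorithm for $(\epsilon,s)$-noise has $Q\ge(1-2\delta)\,m\min\{n,(s+1)N\}$.*

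*Proof.* Let the columns of $A\in\mathbb R^{m\times r}$ be the normalized indicators of disjoint sets of $\lfloor m/r\rfloor$ rows. The rows of $A$ have norm at most $\sqrt{2r/m}$. The *base input* consists of $s+1$ copies of $Az_1$, then $s+1$ copies of $Az_2$, and so on, truncated or padded with zeros to length $n$. It is noiseless and satisfies (1).

Fix a row $i$ and a position $t$ that holds a copy of $Az_k$. Put $A'=A+\mathbf e_iw_k^T$. Its singular values lie in $[\frac34,\frac54]$, and its rows have norm at most $(\sqrt2+\frac14)\sqrt{r/m}$. So its range $U'$ has $\|P_{U'}\mathbf e_l\|^2\le5r/m$ for all $l$, and $\|A'z_j\|\le1$ for all $j$.

The *modified input* agrees with the base input before time $t$, equals $A'z_k$ at time $t$, and is zero afterwards. It has $(\epsilon,s)$-noise with respect to $U'$. Indeed, $\|Az_j-A'z_j\|\le\epsilon$ for $j<k$, and the at most $s$ earlier copies of $Az_k$ serve as outliers.

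Up to time $t$, the two inputs differ only in entry $(i,t)$. Column $t$ is an inlier in both, and its two clean values are more than $2\alpha$ apart. Run the algorithm on both inputs with the same coins. If it does not query $(i,t)$ on the base input, it gives the same output on both and errs on one. So on the base input it queries $(i,t)$ with probability at least $1-2\delta$. Summing over $i$ and $t$ proves the lemma. ∎

By Lemma 10, in Parts 1–3 it remains to prove the terms other than $Q_0$.

*Part 1.* Apply Lemma 11 with $N=r$, $z_k=\mathbf e_k/2$ and $w_k=\frac14\sqrt{r/m}\,\mathbf e_k$.

*Part 2.* Part 1 with $s=0$ gives $\Omega(mr)$. Now let the first $\min\{n,s+1\}$ columns be independent and uniform on $[\frac1{2\sqrt m},\frac1{\sqrt m}]^m$, and let the rest be zero. Each of these random columns has norm at most $1$ and spans a line satisfying (1). So any one of them can be the inlier, with the others as random outliers. An unqueried entry is guessed exactly with probability $0$. Hence each of these columns is read in full with probability at least $1-\delta$.

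*Part 3.* If $r\ge6$, Bertrand's postulate gives an odd prime $p\in[r/4,r/2]$. For integers $a$ and $c\in\mathbb F_p$, define

$$v_{a,c}=p^{-1/2}\big(e^{2\pi\sqrt{-1}\,(ax^2+cx)/p}\big)_{x\in\mathbb F_p}\in\mathbb C^p\cong\mathbb R^{2p}\subseteq\mathbb R^r.$$

These are the quadratic-phase bases of [WF89]. For fixed $a$ the vectors are orthonormal. For $0<|a-a'|<p$ we have $|\langle v_{a,c},v_{a',c'}\rangle|\le p^{-1/2}$, because quadratic Gauss sums have modulus $\sqrt p$. If $r\le5$, take $p=1$ and $v_{a,0}=\mathbf e_1$. In both cases $p\ge r/5$.

Let $\alpha=C\sqrt r\,\epsilon$, $b=7C$ and $J=\lceil\frac14\log_b(1/\epsilon)\rceil$. List the $N=pJ$ vectors $z=\frac12b^{a-J}v_{a,c}$, $a\in[J]$, in order of increasing $a$. Pair each with $w=3\alpha z/\|z\|^2$, so that $\langle w,z\rangle=3\alpha$. The assumption on $\epsilon$ gives

$$\|w\|\le6\alpha b^{J-1}\le6C\sqrt r\,\epsilon^{3/4}\le\tfrac14\sqrt{r/m}.$$

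An earlier vector $z'$ at the same level $a$ is orthogonal to $w$. For $z'$ at a level $a'<a$,

$$|\langle w,z'\rangle|=3\alpha\,b^{a'-a}|\langle v_{a,c},v_{a',c'}\rangle|\le\frac{3\alpha}{b\sqrt p}\le0.96\,\epsilon.$$

Here we used the Gauss sum bound when $a-a'<p$, and $b^{p-1}\ge\sqrt p$ otherwise. Lemma 11 now applies with $N=\Omega(r\log(1/\epsilon))$.

*Part 4.* By Hoeffding's inequality and a union bound over pairs, there are vectors $v_1,\dots,v_n\in\{\pm r^{-1/2}\}^r$ with $|\langle v_j,v_k\rangle|\le2\sqrt{(\ln n)/r}$ for $j\ne k$. Apply Lemma 11 with $z_k=v_k/2$ and $w_k=\epsilon\sqrt{r/\ln n}\,v_k$. ∎

Part 4 shows that the error in Theorem 1 is optimal up to a factor $O(\sqrt{\log n})$. For $n\ge r(s+1)$, the proof of Part 1 shows that the count $r(s+1)+s$ in Theorem 6 is within a factor $(1+1/r)/(1-2\delta)$ of the number of columns' worth of entries that any algorithm must read.

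Part 3 persists when the outliers are random. In Lemma 11, add to each nonzero column an independent uniform vector from the ball of radius $0.04\epsilon$, using the same vectors in both inputs. The outliers of the modified input are then i.i.d. and non-degenerate. So when the two noise models of [BZ16] occur together, random outliers are as costly as malicious ones.

The lower bound of [BZ16] analyzes schemes that reuse one uniformly random set of rows. Lemma 10 randomizes their block construction, which goes back to Candès and Tao [CT10], so that it applies to all online algorithms. The use of nearly orthogonal vectors to amplify noise by $\sqrt r$ comes from the study of misspecified linear models [DKWY20].

### 3.4 Extension to Skipped Columns

Theorem 8 removed the dependence on $s$ by skipping columns. This is also possible under malicious noise. Let $k_0=20r\ln(2/\epsilon_0)$ for Algorithm 1 and $k_0=r$ for Algorithm 2.

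**Corollary 12.** *Let $s\ge1$. Run either algorithm with $s'=\lceil\log_2(1/\delta)\rceil$ in place of $s$. Grant each request for a full column independently with probability $p=\min\{1,s'/(2es)\}$, and otherwise skip the column. With probability at least $1-3\delta$, we have $K\le(s'+1)k_0+s'$, only $O(sk_0)$ columns are skipped, and all other columns obey the error guarantee of Theorem 1 or Theorem 6.*

*Proof.* If $p=1$, then $s\le s'$ and nothing is skipped. Otherwise, the probability that at least $s'$ outliers are measured in full is at most $\binom s{s'}p^{s'}\le2^{-s'}\le\delta$. The proofs of Theorems 1 and 6 use $s$ only as a bound on the number of fully measured outliers. So, outside a further event of probability $\delta$, their error guarantees hold and $K\le K':=(s'+1)k_0+s'$.

By Lemma 14, the first $N=\lceil2(K'+\ln(1/\delta))/p\rceil$ coin tosses contain more than $K'$ successes with probability at least $1-\delta$. Then there are fewer than $N=O(sk_0)$ requests. ∎

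The proof of Lemma 11 also gives a lower bound on $Q$ plus $m$ times the expected number of skips. So in the setting of Theorem 9, order $\min\{n,sk_0\}$ skips are necessary when $Q=o(m\min\{n,sk_0\})$, taking $\epsilon_0=\epsilon$ in the noisy case.

### 3.5 Extension to Mixture of Subspaces

Suppose that $U=S_1\oplus\dots\oplus S_h$, where $1\le\dim S_a\le\tau$, and that each inlier lies in some $S_a$. Assume $\|P_{S_a+S_b}\mathbf e_i\|^2\le2\mu'\tau/m$ for all $a,b,i$. Some condition on pairs is needed, since two incoherent lines may differ in a single coordinate.

We again keep $s+1$ dictionaries and a fixed sample $\Omega$. A dictionary is now a family of independent subspaces, called *clusters*. It covers $x$ if $x=0$ or $x$ lies in one of its clusters. An uncovered $x$ is inserted as follows. If $x$ is outside the sum of the clusters, it starts the new cluster $\operatorname{span}(x)$. Otherwise we merge the clusters in which $x$ has a nonzero component.

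When a column $x$ arrives, the candidates are $0$ and, from each cluster of each dictionary, one vector matching $x$ on $\Omega$ if there is one. If a candidate matches $x$ on $\Omega$ and is covered by all dictionaries, we output it. Otherwise we measure $x$ in full, output it, and insert it into one dictionary that does not cover it.

**Theorem 13 (Mixture of Subspaces).** *Under $(0,s)$-noise, let $d\ge2\mu'\tau\ln(r^2/\delta)$. With probability at least $1-\delta$, this polynomial-time algorithm outputs every inlier exactly, and $K\le2r(s+1)+2s$.*

*Proof.* We have $\sum_{a\le b}\dim(S_a+S_b)\le hr\le r^2$. By Lemma 7, with probability at least $1-\delta$, restriction to $\Omega$ is injective on every $S_a+S_b$.

In a dictionary with no outlier, each cluster lies in a single $S_a$. This follows by induction: by independence, a vector of $S_a$ has zero component in every cluster contained in another $S_b$. So an accepted candidate lies in some $S_a$, and by injectivity it equals $x$ whenever $x$ is an inlier.

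If all dictionaries cover $x$, then $x$ is itself a candidate, because restriction to $\Omega$ is injective on the clusters of an outlier-free dictionary. Hence every full measurement leads to an insertion. A dictionary that receives $s_j$ outliers starts at most $r+s_j$ clusters, and each merge reduces the number of clusters. It therefore receives at most $2(r+s_j)$ columns. Summing over $j$ gives the bound. ∎

Theorem 11 of [BZ16] needs $d$ of order $\mu_\tau\tau^2\log(r/\delta)$ and solves a sparse recovery problem for each column. Theorem 13 is linear in $\tau$, is efficient for every $\tau$, and allows malicious outliers at the cost of more full columns. The incoherence parameters differ: $\mu_\tau$ concerns sets of $\tau$ columns, while $\mu'$ concerns pairs of subspaces.

## 4 Conclusions

Life-long matrix completion can withstand malicious columns and bounded noise together, with a sample size per column that depends on neither. For exact recovery, we determined the sample complexity up to constants for both malicious and random outliers. With bounded noise, our bounds match when $\epsilon\le c/m$ and $\delta$ is polynomially small in $n$. The optimal rate for larger $\epsilon$ remains open, as do the $\sqrt{\log n}$ gap in the error and the savings available to a learner that may err on a few inliers.

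## A Concentration Results

**Lemma 14.** *Let $Y$ be a sum of independent random variables with values in $[0,B]$, and let $\beta>0$. Each of the events $Y\ge2\mathbb EY+B\beta$ and $Y\le\frac12\mathbb EY-B\beta$ has probability at most $e^{-\beta}$.*

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\mathbb Ee^{Y/B}\le e^{2\mathbb EY/B}$ and $\mathbb Ee^{-Y/B}\le e^{-\mathbb EY/(2B)}$. Apply Markov's inequality. ∎

**Lemma 15 (Matrix Chernoff Bound [Tro12]).** *Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices, each of spectral norm at most $B$. If $\mu=\lambda_{\min}(\mathbb EY)$, then*

$$\Pr[\lambda_{\min}(Y)\le\mu/2]\le k\,e^{-\mu/(8B)}.$$
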